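\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mainLemma}[theorem]{Main Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\e}{\varepsilon}
\newcommand{\pbText}{\textsc{Pandora's Box}}
\newcommand{\udtText}{\textsc{Uniform Decision Tree}}
\newcommand{\pb}{\textsc{PB}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\pspace}{\mathsf{PSPACE}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\tests}{\mathcal{E}}
\DeclareMathOperator{\enc}{Enc}
\DeclareMathOperator{\bad}{Bad}
\DeclareMathOperator{\poly}{poly}

\title{Approximating Pandora's Box with Mixtures is PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

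We study the Pandora's Box problem when the values come from an explicitly given mixture of $m$ product distributions. Chawla, Gergatsouli, McMahan and Tzamos gave a constant-factor approximation, in time exponential in $m$, for mixtures whose components on each box are identical or $\e$-far in total variation. They also reduced the case of distributions with support $m$ to Uniform Decision Tree, a problem in $\mathsf{NP}$.

Our main result is that for mixtures, and for every fixed $\delta>0$, approximating the optimal adaptive policy within $(\log\log m)^{1/2-\delta}$ is $\pspace$-hard. Under quasi-polynomial reductions the factor grows to $(\log m)^{1/2-\delta}$. Both bounds hold with separation $\e=1/3$ and polynomially bounded opening costs. They also hold with unit costs if separation is not required. Consequently, unless $\pspace=\mathsf{MA}$, constant-approximate policies cannot always be described by polynomial-size circuits.

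The same construction gives an unconditional bound. There are mixtures on which every policy with $m^{c}$ rounds of adaptivity, for an absolute constant $c>0$, is a superconstant factor from optimal. For distributions of support $m$, in contrast, $O(\log m)$ rounds suffice for exact optimality.

\section{Introduction}

Inspecting one alternative often tells us something about the others. A buyer who examines a used car learns about that car, and also about the dealer who supplied the whole lot. The \pbText{} problem of Weitzman~\cite{Wei79} is the basic model of costly inspection. We pay to open boxes one at a time, and try to minimize the total payment plus the smallest value found. For independent values an index rule is optimal. A simple way to add a hidden common cause is to let nature pick one of $m$ \emph{scenarios}, and then draw the values independently given the scenario. The values then follow a mixture of $m$ product distributions.

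Chawla, Gergatsouli, McMahan and Tzamos~\cite{CGMT23} studied how well the optimal adaptive policy can be approximated under correlations. For \emph{explicit} distributions, where a scenario fixes all the values, they reduced the problem to \udtText{}. This gives a logarithmic approximation in polynomial time. It also shows that, under the Exponential Time Hypothesis, no superconstant factor is $\mathsf{NP}$-hard. For mixtures on $n$ boxes they gave a constant approximation in time $n^{\tilde O(m^2/\e^2)}$, provided that any two scenarios induce identical or $\e$-far distributions on each box. They also observed that an optimal policy might have no short description.

One could hope that mixtures are only a noisier form of the explicit problem, with short near-optimal policies that a good decision tree algorithm would find. \textbf{We show that this fails under standard complexity assumptions: for mixtures, even a superconstant approximation is $\pspace$-hard.}

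\subsubsection*{Contribution 1: PSPACE-hardness of approximation.}

We prove $\pspace$-hardness for the factor $(\log\log m)^{1/2-\delta}$ under polynomial-time reductions, and for the factor $(\log m)^{1/2-\delta}$ under quasi-polynomial ones (Corollary~\ref{cor:hard}). The hard instances have polynomially bounded costs and satisfy the separation condition of~\cite{CGMT23} with $\e=1/3$. A variant has unit costs but is not separated in this way.

The complexity class matters here. An $\mathsf{NP}$-hardness result leaves open that a good policy can be found by expensive preprocessing and then stored. Our result rules this out unless $\pspace=\mathsf{MA}$. It also shows that no polynomial-time reduction from mixtures to \udtText{} loses only a constant factor, unless $\pspace=\mathsf{BPP}^{\mathsf{NP}}$ (Corollary~\ref{cor:succinct}).

The proof has two obstacles to overcome. First, $\pspace$-hardness comes from the order in which a player and nature move, and boxes can be opened in any order. We create an order by using the noise in the boxes as a hash function. The name of the next useful box is determined by the outputs of earlier ones.

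Second, the objective sees only the smallest value, so it cannot check whether the right boxes were opened. The check must be carried out by the correlations, and the scenario has only $\log m$ bits. We let the scenario choose a secret spot check and plant a secret-sharing scheme in the boxes that this check involves. A policy that passes the check can work out where the only cheap value is. A policy that fails it sees what looks like independent noise.

\subsubsection*{Contribution 2: Polynomially many rounds of adaptivity are necessary.}

A partially adaptive policy opens boxes in a fixed order and only chooses when to stop. Suppose we let it pick a new order $k$ times. For explicit distributions, $k=O(\log m)$ is enough to be exactly optimal. For mixtures we show, with no complexity assumption, that $k=m^{c}$ is not enough for any constant approximation, where $c>0$ is an absolute constant (Corollary~\ref{cor:rounds}).

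\medskip
We do not know whether the exponent $1/2$ in our bounds is optimal, or whether they hold with unit costs and constant separation at the same time. All our results let $m$ grow.

\subsection{Related work}

Correlated \pbText{} was first approximated against the partially adaptive benchmark~\cite{CGTTZ20,GT23}, for which the optimal ratio is $4$~\cite{BHZ25}. Against the fully adaptive benchmark the closest work is~\cite{CGMT23}, which builds on the decision tree algorithms of~\cite{LLM20}. The best published inapproximability bound that we know for the mixture model is the $\mathsf{NP}$-hardness of beating the factor $4$, inherited from \textsc{Min Sum Set Cover}~\cite{FLT04}. Other variants of \pbText{} are known to be $\mathsf{NP}$-hard~\cite{FLL23,DKLP26}. Algorithms for noisy decision trees appear in~\cite{JNNR19,GJL21}.

Condon, Feigenbaum, Lund and Shor~\cite{CFLS97} showed that stochastic satisfiability and related problems are $\pspace$-hard to approximate; see also~\cite{ACY22}. Papadimitriou, Pollner, Saberi and Wajc~\cite{PPSW21} deduced such hardness, for some constant factor, for online stochastic matching. In these problems the sequence of moves is built into the problem. Rounds of adaptivity were studied for stochastic covering in~\cite{AAK19,GGN21}. The lower bounds there for $k$ rounds scale as the $k$-th root of the instance size, and become trivial once $k$ is logarithmic.

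Our ingredients come from proof systems and cryptography, although we make no cryptographic assumption. Section~\ref{sec:tree} uses the interactive proof for $\pspace$~\cite{Sha92,She92}, made tolerant of unchecked steps in the spirit of~\cite{CFLS97}. It combines this with Merkle trees~\cite{Mer87} and the Fiat--Shamir transformation~\cite{FS86}, as in~\cite{Mic00,BCS16}. Enforcing order by spot checks of a hash tree is the idea behind proofs of sequential work~\cite{MMV13,CP18}. The scheme planted in Section~\ref{sec:boxes} is a conditional disclosure of secrets~\cite{GIKM00} that tolerates several attempts, as in~\cite{ABNP20}. We analyze it by Patarin's method of comparing transcript probabilities~\cite{Pat08}. What is new is that the hash function and the verifier can both be realized by a mixture with polynomially many components.

\section{Preliminaries}\label{sec:prelims}

Logarithms are to base $2$. A \emph{formula of size $N$} is a fully quantified Boolean formula with $N$ variables whose quantifier-free part is a 3-CNF with at most $N$ clauses. Deciding whether such a formula is true is $\pspace$-complete. By padding, we assume throughout that $N$ is sufficiently large.

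\subsubsection*{Pandora's Box with mixtures}

An instance of $\pb$ has $n$ boxes with costs $c_i>0$, and a distribution over $m$ scenarios. In scenario $j$ the values $v_i\ge0$ are independent, with $v_i\sim\mathcal D_{ij}$. Each $\mathcal D_{ij}$ is given as a table of rational probabilities. The instance is \emph{$\e$-separated} if for all $i,j,j'$ the total variation distance between $\mathcal D_{ij}$ and $\mathcal D_{ij'}$ is either $0$ or at least $\e$.

\paragraph{Output.} A policy, possibly randomized, looks at the values seen so far and either opens another box or stops. It is not told the scenario. In our lower bounds we even allow it to \emph{reopen} a box, paying again for an independent sample from the same $\mathcal D_{ij}$.

\paragraph{Objective.} The cost of a policy is the expectation of its opening costs plus the smallest value it sees. We write $\opt$ for the minimum cost without reopening.

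\paragraph{Rounds.} As in~\cite{AAK19,GGN21}, a \emph{round} consists of fixing a list of boxes and then opening some prefix of it. The list may depend on earlier rounds, and the decision to end the round may depend on everything seen so far. When no bound on the rounds is imposed, we treat each opening as a separate round.

\subsection{Tools}

We use four known facts.

\begin{description}
\item[(F1) PCPs of proximity~\cite{BGHSV06,Din07}.] There are constants $q$ and $\eta>0$, and a polynomial-time algorithm that maps a Boolean circuit $\Gamma$ to a list of constraints. Each constraint involves $q$ Boolean variables, taken from the inputs of $\Gamma$ and from auxiliary variables. Every input accepted by $\Gamma$ extends to an assignment that satisfies all constraints. If an assignment satisfies more than a $1-\eta$ fraction of them, its input part is within relative Hamming distance $1/32$ of an accepted input.

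\item[(F2) Expander walks~\cite{HLW06}.] For fixed $\eta>0$ and every perfect square $C$, one can construct in polynomial time a regular multigraph on $[C]$ of constant degree with the following property. A random walk on $\ell$ vertices, started uniformly, stays inside any given set of at most $(1-\eta)C$ vertices with probability at most $(1-\eta/2)^{\ell-1}$.

\item[(F3) Small-bias spaces~\cite{AGHP92}.] In time $\poly(L/\gamma)$ one can list a multiset of $O((L/\gamma)^2)$ vectors in $\F_2^L$ with the following property. On a uniform member, any $t$ linearly independent linear functionals take each of their $2^t$ values with probability at least $2^{-t}-\gamma$.

\item[(F4) BCH vectors~\cite{ABI86,MS77}.] For $y\in\F_{2^\lambda}$ let $\psi(y)=(1,y,y^3,\dots,y^{2\mu-1})$, viewed as a vector in $\F_2^{1+\mu\lambda}$. Any set of at most $2\mu$ of these vectors is linearly independent. If $2^\lambda\ge36\mu^2$, then every linear functional of $\psi(y)$ either vanishes for all $y$ or equals $1$ for at least a third of all $y$. The second statement follows from the Carlitz--Uchiyama bound, by which a nonconstant functional has bias at most $(2\mu-2)2^{-\lambda/2}$.
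\end{description}

\section{Roadmap of the Reductions and Implications}\label{sec:roadmap}

We pass through one intermediate problem:
\[
\text{quantified formulas}\ \xrightarrow{\ \text{Section~\ref{sec:tree}}\ }\ \text{hash tree systems}\ \xrightarrow{\ \text{Section~\ref{sec:boxes}}\ }\ \pb\text{ with mixtures}.
\]
The two steps together give the following theorem.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that takes a formula $\Phi$ of size $N$ and an integer $T$ with $2\le T\le2^{\sqrt{\log N}/3}$, runs in time
\[
N^{O(1+T^2\log^2T/\log\log N)},
\]
and outputs a $1/3$-separated instance of $\pb$. The instance has $\poly(N)$ boxes and $m\ge N$ equally likely scenarios. Its costs lie in $[1/\poly(N),1]$, and each value is either $0$ or at least $T$. Moreover:
\begin{enumerate}
\item[(a)] If $\Phi$ is true, then $\opt\le3$.
\item[(b)] Let $\pi$ be any policy, possibly with reopening. If $\Phi$ is false, or if $\pi$ uses at most $N$ rounds, then the probability that $\pi$ sees a $0$ while having spent at most $T$ is at most $2/3$. In particular, $\pi$ costs at least $T/3$.
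\end{enumerate}
\end{theorem}

Appendix~\ref{app:unit} converts these instances to unit costs, with the same $m$ and a gap of $T/12$ in place of $T/9$. The conversion does not preserve separation.

Fix $0<\delta<1/2$. We use two choices of $T$.
\begin{itemize}
\item \emph{Polynomial choice.} Let $T=\lceil(\log\log N)^{(1-\delta)/2}\rceil$. Then the running time, and hence $m$, is at most $N^{c_0}$ for an absolute constant $c_0$. Also $T\ge30(\log\log m)^{1/2-\delta}$.
\item \emph{Quasi-polynomial choice.} Let $T=\lceil(\log N)^k\rceil$ with $k=\lceil1/\delta\rceil$. Then the running time, and hence $m$, is at most $2^{(\log N)^{2k+2}}$. Since $(k+1)(1-2\delta)\le k-1$, we have $T\ge30(\log m)^{1/2-\delta}$.
\end{itemize}

\subsection{Hardness of approximation}

The first corollary is immediate from these two choices.

\begin{corollary}\label{cor:hard}
For every fixed $0<\delta<1/2$, approximating $\opt$ within $(\log\log m)^{1/2-\delta}$ is $\pspace$-hard. Approximating it within $(\log m)^{1/2-\delta}$ is $\pspace$-hard under quasi-polynomial reductions. Both statements hold for $1/3$-separated instances with polynomially bounded costs, and both hold for unit-cost instances.
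\end{corollary}

An algorithm could follow a good policy without computing its cost. The next corollary covers this case.

\begin{corollary}\label{cor:succinct}
Let $\alpha$ be any constant, or $\alpha=(\log\log m)^{1/2-\delta}$.
\begin{enumerate}
\item Suppose every $1/3$-separated instance with large enough $m$ has an $\alpha$-approximate policy whose next action is computed by a circuit of size polynomial in the instance. Then $\pspace=\mathsf{MA}$.
\item Suppose a randomized polynomial-time algorithm with an $\mathsf{NP}$ oracle carries out an $\alpha$-approximate policy on all such instances. Then $\pspace=\mathsf{BPP}^{\mathsf{NP}}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take the polynomial choice of $T$, so that $T\ge30\alpha$. If $\Phi$ is true, the policy costs at most $T/10$. By Markov's inequality, it sees a $0$ within budget $T$ with probability at least $0.9$. If $\Phi$ is false, this probability is at most $2/3$ for every policy. A constant number of simulated runs tells the two cases apart, treating an invalid action as stopping. For the first statement, Merlin sends the circuit and Arthur simulates it. For the second, we simulate the algorithm directly.
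\end{proof}

An $\mathsf{NP}$ oracle suffices to compute optimal decision trees. So the second statement applies to any polynomial-time reduction to \udtText{}, even one that is given an exact solver.

\subsection{Rounds of adaptivity}

For an explicit distribution, a deterministic optimal policy is a tree with at most $m$ leaves. List the boxes on the path that always follows the child with the most scenarios, and end the round when the observations leave this path. Each such event at least halves the number of consistent scenarios. Hence $\lfloor\log m\rfloor+1$ rounds suffice to be optimal. Applying Theorem~\ref{thm:main} to true formulas shows that mixtures behave differently.

\begin{corollary}\label{cor:rounds}
There is an absolute constant $c>0$ such that for every $0<\delta<1/2$ there are instances, with $m$ arbitrarily large, on which every policy with at most $m^c$ rounds costs at least $(\log\log m)^{1/2-\delta}\cdot\opt$.

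Likewise, for some $\delta'>0$ depending on $\delta$, there are instances with $m$ arbitrarily large on which every policy with at most $2^{(\log m)^{\delta'}}$ rounds costs at least $(\log m)^{1/2-\delta}\cdot\opt$.

In both cases the instances can be chosen $1/3$-separated, or can be chosen with unit costs.
\end{corollary}

\section{Connecting Quantified Formulas and Hash Trees}\label{sec:tree}

In this section we replace the alternation in a formula by a game whose moves can be made in any order. The player queries a random hash function and tries to build a Merkle tree whose contents satisfy a list of local constraints.

\begin{definition}[Hash tree system]
A \emph{hash tree system} has a rooted tree in which each node $z$ has a digest length $\lambda_z$. An \emph{input} at a leaf is a single bit. An input at an internal node is a tuple $u=(u_{z'})$, with one \emph{pointer} $u_{z'}\in\{0,1\}^{\lambda_{z'}}$ for each child $z'$.

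The system also has a list of $C$ constraints, each on $q$ Boolean variables. Every variable $x$ has a non-root \emph{home} node, and a function $\varphi_x$ from the inputs at that node to $\{0,1\}$.
\end{definition}

A \emph{query} $(z,u)$ returns a fresh uniform \emph{digest} $y\in\{0,1\}^{\lambda_z}$, even if it has been made before. This creates a \emph{record} $(z,u,y)$. Queries are made in rounds, exactly as boxes are opened.

A pointer $u_{z'}$ of a query \emph{resolves} to the first record at $z'$ with digest $u_{z'}$ that was created in an earlier round, if there is one. By following resolved pointers downward, a query \emph{reaches} at most one record at each node below it. Note that everything a query reaches is determined at the start of its round.

A record at the root \emph{defines} the variable $x$ if it reaches a record $(z,u,y)$ at the home of $x$. The value of $x$ is then $\varphi_x(u)$. The root record \emph{passes} a constraint if it defines all $q$ variables and their values satisfy the constraint.

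\begin{mainLemma}\label{lem:tree}
Let $q,\eta$ be the constants of (F1), and let $\sigma=\lceil\sqrt{\log N}\,\rceil$. Given a formula $\Phi$ of size $N$, one can construct in time $\poly(N)$ a hash tree system of depth $D=O(\log N/\log\log N)$. Its inputs and digests have length $O(\log N)$, and its digests have length at least $\sigma$. The number $C$ is a perfect square, and is at least $N$ and at least the number of nodes. Moreover:
\begin{enumerate}
\item[(a)] If $\Phi$ is true, some strategy makes one query per node and always obtains a root record that passes every constraint.
\item[(b)] Consider any randomized strategy that makes at most $C^2$ queries. If $\Phi$ is false, or if the strategy uses at most $N$ rounds, then with probability at least $0.9$ no root record passes more than $(1-\eta)C$ constraints.
\end{enumerate}
\end{mainLemma}

\subsection{A proof system that needs many lucky steps}

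Local constraints can only check that \emph{most} challenges of an interactive proof were generated properly. We therefore need a proof system in which a cheating prover must be lucky many times.

Let $R=N(N+1)$, $J=2R$ and $\Delta=6NJ$. Let $\lambda$ be an integer with $2^\lambda>\Delta$. The protocol has $J$ steps. In step $j$ the prover sends a message $a_j$ of fixed length $\poly(N,\lambda)$ and receives a challenge $y_j\in\{0,1\}^\lambda$. We write $w_j=(a_1,y_1,\dots,y_{j-1},a_j)$ for the prefix that precedes $y_j$.

\begin{restatable}{lemma}{}\end{restatable}
\begin{lemma}\label{lem:ip}
There is a verifier, running in time $\poly(N,\lambda)$, with the following properties.
\begin{enumerate}
\item If $\Phi$ is true, some prover is accepted for every sequence of challenges.
\item If $\Phi$ is false, each prefix $w$ has a set $\bad(w)$ of at most $\Delta$ challenges such that every accepted transcript has $y_j\in\bad(w_j)$ for more than $R$ steps $j$.
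\end{enumerate}
\end{lemma}

The idea is to run the usual protocol for $\pspace$ without ever discarding a claim, so that a lucky step delays the verifier but does not undo its progress. The proof is in Appendix~\ref{app:ip}.

\subsection{Enforcing the order}

\begin{proof}[Proof of Main Lemma~\ref{lem:tree}]
Each challenge will be the digest of a subtree that stores the preceding prefix.

\paragraph{Construction of the constraints.}
Take a binary linear code of relative distance at least $1/4$ and length $M=\poly(N,\lambda)$, whose messages are longer than all prefixes and challenges. A Reed--Solomon code concatenated with a Hadamard code will do. Let $\enc(w)$ be the encoding of the padded string $w10\cdots0$. The words $\enc(w)$ are at relative distance at least $1/4$ from each other and from the zero word. A string \emph{decodes to $w$} if its relative distance from $\enc(w)$ is less than $1/8$. There is at most one such $w$.

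Let $\Gamma$ be a circuit with inputs $U_1,V_1,\dots,U_J,V_J\in\{0,1\}^M$. It accepts if there is an accepted transcript with $U_j=\enc(w_j)$ and $V_j=\enc(y_j)$ for all $j$. Exact codewords can be recognized and inverted by linear algebra, so $\Gamma$ has size $\poly(N,\lambda)$. The constraints are those that (F1) produces from $\Gamma$.

\paragraph{Construction of the tree.}
For each $j$, take a balanced tree of arity at most $\sigma$ with $M$ leaves and root $z_j$. Its leaves are the homes of the bits of $U_j$, each of which equals the input bit at its leaf. Give $z_j$ a parent $z_j'$ that has no other child. This node is the home of the bits of $V_j$, which on input $u$ are the bits of $\enc(u)$. Give each auxiliary variable its own leaf. Finally, join these leaves and the nodes $z_j'$ by a balanced tree of arity at most $\sigma$.

The nodes $z_j$ have digest length $\lambda$, and all other nodes have digest length $\sigma$. Repeat all constraints equally often, so that $C$ is a perfect square and is at least the number of nodes. Then $N\le C\le(N\lambda)^{O(1)}$. We may therefore take $\lambda$ to be a large constant times $\log N$ and obtain
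\begin{equation}\label{eq:lambda}
2^\lambda\ge10\,C^4(\Delta+NJ).
\end{equation}
The depth is $O(\log N/\log\sigma)$, and inputs have length at most $\max(\sigma^2,\lambda)$, as required.

\paragraph{True formulas.}
For $j=1,\dots,J$, compute the honest message $a_j$. Query the subtree of $z_j$ from the bottom up, with the bits of $\enc(w_j)$ at the leaves. Use the digest at $z_j$ as the challenge $y_j$. The resulting transcript is accepted. Fill in the auxiliary variables as in (F1), and query the remaining nodes from the bottom up. This proves (a).

\paragraph{Extracting a transcript.}
The \emph{content} of a query at $z_j$ is the string of $M$ leaf bits that it reaches, with $0$ wherever it reaches no record. The content is determined at the start of the query's round.

Suppose a root record $\rho$ passes more than $(1-\eta)C$ constraints. Set the variables that $\rho$ does not define to $0$. By (F1), the resulting input to $\Gamma$ differs in at most $JM/16$ bits from the encoding of some accepted transcript. Call step $j$ \emph{faithful} if $U_j$ decodes to $w_j$ and $V_j$ decodes to $y_j$. An unfaithful step accounts for at least $M/8$ differences. So at least $J/2=R$ steps are faithful.

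If $j$ is faithful then $U_j\neq0$, so $\rho$ reaches a record at $z_j$, and the content of that record is $U_j$. If its digest is $y$, then $V_j=\enc(y)$, which forces $y=y_j$. We conclude:
\begin{equation}\label{eq:faithful}
\text{for each faithful $j$, some record at $z_j$ has digest $y_j$ and content that decodes to $w_j$.}
\end{equation}

\paragraph{False formulas.}
Consider a query at some $z_j$ whose content decodes to a prefix $w$. Its digest lies in $\bad(w)$ with probability at most $\Delta/2^\lambda$. By~\eqref{eq:lambda}, with probability at least $0.9$ this happens for none of the $C^2$ queries.

Suppose now that $\rho$ exists. By Lemma~\ref{lem:ip}, more than $R$ of the $2R$ steps have $y_j\in\bad(w_j)$, and one of these steps is faithful. By~\eqref{eq:faithful}, the excluded event has occurred.

\paragraph{Few rounds.}
At the start of each round, look at the first $C^2$ queries in its list. For each of them that is at some $z_j$ and has content decoding to a prefix, \emph{mark} all challenges in that prefix. In $N$ rounds at most $NC^2J$ strings are marked. By~\eqref{eq:lambda}, with probability at least $0.9$ no query at a node $z_j$ returns a digest that is already marked.

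Assume this, and suppose that $\rho$ exists. Let $j<j'$ be faithful steps, and consider their records from~\eqref{eq:faithful}. The prefix $w_{j'}$ contains $y_j$. So $y_j$ is marked from the start of the round in which the record for $j'$ is created. The record for $j$ has digest $y_j$, and must therefore come from an earlier round. Hence at least $R>N$ rounds were used, a contradiction.
\end{proof}

\section{Connecting Hash Trees and \pbText{}}\label{sec:boxes}

We now prove Theorem~\ref{thm:main}. Queries become boxes. A scenario chooses a few constraints and a secret, and together these name the only box of value $0$. Besides a digest, each box outputs \emph{tags}. The tags along a valid path in the tree add up to a key, and a root record that passes all the chosen constraints collects enough keys to recover the secret.

A policy with budget $T$ can create $T$ root records, and these may share subtrees. If they used the same keys, comparing them would leak information. So our keys are polynomials with $T$ coefficients, and each root record uses them at its own random point. About $T$ records per node, each with a tag of about $T$ symbols, account for the factor $T^2$ in $\log m$.

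\subsection{Construction of the instance}

Take the system of Main Lemma~\ref{lem:tree}.

\paragraph{Tests and wires.}
Choose $\ell=O(\log T)$ with $(1-\eta/2)^{\ell-1}\le1/(10T)$. A \emph{test} is a walk $e=(e_1,\dots,e_\ell)$ in the graph of (F2), whose vertices are the $C$ constraints. The set $\tests$ of all walks has size $C\cdot T^{O(1)}$. In a uniform test, each $e_i$ is uniform.

A \emph{wire} is a triple $\omega=(i,\beta,k)\in[\ell]\times\{0,1\}^q\times[q]$. Under the test $e$, let $x_\omega$ be the $k$-th variable of the constraint $e_i$. The wire \emph{starts} at the home of $x_\omega$ and runs up to the root. Its purpose is to certify that $x_\omega=\beta_k$.

\paragraph{Masks.}
Let $\K=\F_{2^b}$, where $10T^2\le2^b<20T^2$. Let $\mathcal P$ be the space of polynomials over $\K$ of degree less than $T$, identified with $\F_2^{Tb}$. Put
\[
\mu=10\cdot2^{q+1}\ell T(qD+1),\qquad t=2\mu Tb.
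\]
The upper bound on $T$ gives $2^\sigma\ge36\mu^2$ and $T(qD+1)\le C$.

For each node $z$, let $\psi_z$ be the map of (F4) for the length $\lambda_z$. A \emph{seed} $A$ consists of a binary matrix $A_{\omega,z}$, of size $Tb\times(1+\mu\lambda_z)$, for every wire $\omega$ and non-root node $z$. It determines the \emph{masks}
\[
G[\omega,z,y]=A_{\omega,z}\,\psi_z(y)\in\mathcal P.
\]
A seed has $\poly(N)$ bits. Let $\mathcal A$ be the multiset of seeds given by (F3) with $\gamma=2^{-t}/10$.

\paragraph{Scenarios.}
A scenario is a uniform triple $(e,s,A)\in\tests\times\K\times\mathcal A$. We call $s$ the \emph{secret}.

\paragraph{Boxes.}
There is a \emph{tree box} for each possible query $(z,u)$, and a \emph{prize box} for each pair in $\tests\times\K$. In scenario $(e,s,A)$ they behave as follows. All random choices below are independent across boxes.

\begin{itemize}
\item A non-root box $(z,u)$ outputs a uniform digest $y$. For each wire $\omega=(i,\beta,k)$ it also outputs a tag in $\mathcal P$, equal to
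\begin{equation}\label{eq:tag}
\begin{cases}
G[\omega,z,y]&\text{if $\omega$ starts at $z$ and }\varphi_{x_\omega}(u)=\beta_k,\\
G[\omega,z,y]+G[\omega,z',u_{z'}]&\text{if $\omega$ enters $z$ from the child $z'$},\\
\text{a fresh uniform element}&\text{otherwise.}
\end{cases}
\end{equation}

\item A root box with input $u$ outputs a uniform digest and a uniform \emph{nonce} $\nu\in\K$. It privately draws uniform shares $s_1,\dots,s_\ell\in\K$ subject to $\sum_is_i=s$. For each \emph{slot} $(i,\beta)\in[\ell]\times\{0,1\}^q$ it outputs a tag in $\K$. If $\beta$ satisfies the constraint $e_i$, the tag is
\begin{equation}\label{eq:root}
s_i+\sum_{k=1}^qG\big[(i,\beta,k),\,z^{(k)},\,u_{z^{(k)}}\big](\nu),
\end{equation}
where $z^{(k)}$ is the child of the root on the wire $(i,\beta,k)$. Otherwise the tag is a fresh uniform element.

\item The prize box $(e,s)$ has value $0$. All other prize boxes have value $T$.
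\end{itemize}
The value of a tree box is $T$ plus the integer whose binary representation is its output. So the value reveals the output, and is at least $T$.

\paragraph{Costs.}
For a non-root node $z$, let $n_z$ count the pairs of a constraint and a position $k\in[q]$ such that $z$ lies on the path from the home of that variable to the root. Then $\sum_zn_z\le CqD$. Put $Z=C(qD+1)$. A box at $z$ costs $(1+n_z)/Z$, a root box costs $1$, and a prize box costs $1/|\tests|$.

\paragraph{Size.}
There are $\poly(N)$ boxes, and each output has $O(\log N+T\log^2T)$ bits. The number of scenarios is $m=\poly(N)\cdot2^{O(t)}$, where $t=O(DT^2\log^2T)$, and $m\ge C\ge N$. This gives the running time in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:sep}
The instance is $1/3$-separated.
\end{lemma}

We defer the proof to Appendix~\ref{app:sep}.

\subsection{The policy for a true formula}

Follow the strategy of Main Lemma~\ref{lem:tree}(a), opening one box per node. The root costs $1$, and the other nodes together cost at most $(C+CqD)/Z=1$.

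Suppose for a moment that the test $e$ is known. For each $i$, let $\beta$ be the values that our records give to the variables of $e_i$. These values satisfy $e_i$. Since the characteristic is $2$, the non-root tags along the wire $(i,\beta,k)$ telescope, and their sum is the $k$-th mask in~\eqref{eq:root}. Evaluating these $q$ masks at $\nu$ and subtracting them from the root tag gives $s_i$. Adding the shares gives $s$.

The policy does not know $e$. It carries out this computation for every $e'\in\tests$, obtains a candidate $\hat s(e')$, and opens the prize box $(e',\hat s(e'))$. These boxes cost $1$ in total, and one of them is $(e,s)$. Hence $\opt\le3$, which is Theorem~\ref{thm:main}(a).

\subsection{The lower bound}

Let $\pi$ be as in Theorem~\ref{thm:main}(b). By fixing its coins we may assume that it is deterministic. We cut it off just before any opening that would take its spending above $T$. Its \emph{history} $\tau$ is the sequence of boxes opened and values seen.

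We compare the real instance with a \emph{null experiment}. There, every opening of a tree box returns a fresh uniform output, and every prize box returns $T$. If $\pi$ is undefined on some history, we let it stop. Let $P_0(\tau)$ be the probability of $\tau$ in the null experiment. Let $P_{e,s}(\tau)$ be its probability in the real instance given $(e,s)$.

In the null experiment, $\pi$ is a strategy for the hash tree system that uses the tags and nonces as random coins. It makes at most $TZ\le C^2$ queries, at most $T$ of them at the root. It opens at most $T|\tests|$ prize boxes.

Given a test $e$, call a query \emph{relevant} if its node lies on some wire. The \emph{load} is the number of pairs of a query and a wire such that the query's node lies on the wire.

\begin{definition}[Good history]
A history $\tau$ is \emph{good} for $(e,s)$ if the following hold.
\begin{enumerate}
\item[(G1)] No root record passes all of $e_1,\dots,e_\ell$.
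\item[(G2)] The load is at most $\mu$.
\item[(G3)] At each non-root node $z$ on a wire, the records have distinct digests. None of these digests equals a pointer to $z$ in a query of the same or an earlier round.
\item[(G4)] The nonces are distinct, and the prize box $(e,s)$ is not opened.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:good}
If $\tau\sim P_0$, and $(e,s)$ is uniform and independent of $\tau$, then $\tau$ is good for $(e,s)$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
By Main Lemma~\ref{lem:tree}(b), with probability at least $0.9$ each root record passes at most $(1-\eta)C$ constraints. By (F2), each such record passes all of $e$ with probability at most $1/(10T)$. So (G1) fails with probability at most $0.2$.

For (G2), fix $\tau$. The expected number of wires through a non-root node $z$ is $2^q\ell n_z/C$. The budget implies that the sum of $n_z$ over the non-root queries is at most $TZ$. Each root query lies on $2^q\ell q$ wires. So the expected load is at most
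\[
2^q\ell T(qD+1)+2^q\ell qT\le\mu/10,
\]
and (G2) fails with probability at most $0.1$.

For (G3), fix $e$ and consider the first $\mu$ relevant queries. When one of them is made at a non-root node $z$, forbid the following digests:
\begin{itemize}
\item the digests of earlier relevant records at $z$;
\item the pointers to $z$ in earlier relevant queries;
\item the pointers to $z$ in the first $\mu$ relevant queries of the current round's list.
\end{itemize}
These are at most $3\mu$ strings, all fixed before the digest is drawn. So some forbidden digest appears with probability at most $3\mu^2/2^\sigma<0.1$. If none appears and (G2) holds, then (G3) holds, because there are at most $\mu$ relevant queries in all.

Finally, (G4) fails with probability at most $T^2/(2|\K|)+T/|\K|\le0.1$. The four bounds add up to $1/2$.
\end{proof}

\begin{lemma}\label{lem:hide}
If $\tau$ is good for $(e,s)$, then $P_{e,s}(\tau)\ge0.9\,P_0(\tau)$.
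\end{lemma}

\begin{proof}
Since $\pi$ is deterministic, the probability of $\tau$ is the probability that the fixed sequence of boxes in $\tau$ returns the values in $\tau$. By (G4), the prize boxes return their null values with certainty. Digests and nonces have their null distribution and are independent of $A$, so we condition on their values in $\tau$. It remains to compare the distribution of the tags with the uniform distribution.

\paragraph{From seeds to independent masks.}
By (G2), the tags involve at most $2\mu$ masks. By (F4), the bits of these masks are linearly independent functionals of $A$, and there are at most $t$ of them. By (F3), each value of these masks has at least $0.9$ times its probability under the uniform distribution. It therefore suffices to show that the tags are \emph{exactly} independent and uniform when the masks are.

\paragraph{Non-root tags.}
Call a mask $G[\omega,z,y]$ \emph{spent} if some record at $z$ with digest $y$ has its tag for $\omega$ in one of the first two cases of~\eqref{eq:tag}. By (G3) this record is unique. Its tag is the spent mask plus at most one mask at a lower node. So replacing each spent mask by the corresponding tag is a triangular, invertible change of variables.

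It follows that the non-root tags and the unspent masks are jointly independent and uniform. We condition on the non-root tags, and call a quantity \emph{known} if it is a function of them.

\paragraph{Root tags.}
Consider a root record $\rho$, and the mask that it uses in~\eqref{eq:root} for the wire $\omega=(i,\beta,k)$. If this mask is spent, rewrite it using~\eqref{eq:tag}, and continue down the wire in the same way. The result is a known polynomial plus at most one unspent mask of the wire $\omega$.

No unspent mask remains only if the pointers lead to a record at the start of $\omega$ whose input $u$ has $\varphi_{x_\omega}(u)=\beta_k$. By (G3), each of these pointers resolves to the record that we followed. So in this case $\rho$ defines $x_\omega$ and gives it the value $\beta_k$.

Call the slot $(i,\beta)$ \emph{open} for $\rho$ if $\beta$ satisfies $e_i$ and no unspent mask remains on any of its $q$ wires. For each $i$ at most one slot is open, and if one is, then $\rho$ passes $e_i$. By (G1), some index $i$ has no open slot. Any $\ell-1$ shares of a record are independent and uniform, and different records draw their shares independently. The tag of an open slot is a share plus a known quantity. Hence the tags of all open slots are independent and uniform. They do not involve the unspent masks.

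The tag of any other slot is either fresh noise, or has a summand $G(\nu)$, where $G$ is an unspent mask and $\nu$ is the nonce of the record. There are at most $T$ nonces, and they are distinct by (G4). The values of a uniform polynomial in $\mathcal P$ at $T$ distinct points are independent and uniform. So the summands $G(\nu)$ are independent and uniform, and they are independent of the shares. Each of them occurs in only one tag, since the wire determines the slot and the nonce determines the record. Thus the remaining tags are also independent and uniform, given the tags of the open slots.
\end{proof}

\paragraph{Putting it all together.}
A good history contains no $0$. By Lemmas~\ref{lem:good} and~\ref{lem:hide}, the probability that $\pi$ sees no $0$ within budget $T$ is at least
\[
\mathbb E_{e,s}\sum_{\tau\text{ good for }(e,s)}P_{e,s}(\tau)\ \ge\ 0.9\cdot\frac12\ >\ \frac13.
\]
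In that event the original policy either spends more than $T$ or stops with a value of at least $T$. This completes the proof of Theorem~\ref{thm:main}.\qed

\begin{thebibliography}{CGTTZ20}\small
\bibitem[AAK19]{AAK19} A. Agarwal, S. Assadi, S. Khanna. Stochastic submodular cover with limited adaptivity. SODA 2019.
\bibitem[ABI86]{ABI86} N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms, 1986.
\bibitem[ABNP20]{ABNP20} B. Applebaum, A. Beimel, O. Nir, N. Peter. Better secret sharing via robust conditional disclosure of secrets. STOC 2020.
\bibitem[ACY22]{ACY22} G. Arnon, A. Chiesa, E. Yogev. Hardness of approximation for stochastic problems via interactive oracle proofs. CCC 2022.
\bibitem[AGHP92]{AGHP92} N. Alon, O. Goldreich, J. H\aa stad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. Random Structures \& Algorithms, 1992.
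\bibitem[BCS16]{BCS16} E. Ben-Sasson, A. Chiesa, N. Spooner. Interactive oracle proofs. TCC 2016.
\bibitem[BGHSV06]{BGHSV06} E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. SIAM J. Comput., 2006.
\bibitem[BHZ25]{BHZ25} N. Bansal, Z. Huang, Z. Zhu. Optimal 4-approximation for the correlated Pandora's problem. arXiv:2509.17029.
\bibitem[CFLS97]{CFLS97} A. Condon, J. Feigenbaum, C. Lund, P. Shor. Random debaters and the hardness of approximating stochastic functions. SIAM J. Comput., 1997.
\bibitem[CGMT23]{CGMT23} S. Chawla, E. Gergatsouli, J. McMahan, C. Tzamos. Approximating Pandora's box with correlations. APPROX 2023; arXiv:2108.12976.
\bibitem[CGTTZ20]{CGTTZ20} S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos, R. Zhang. Pandora's box with correlations: learning and approximation. FOCS 2020.
\bibitem[CP18]{CP18} B. Cohen, K. Pietrzak. Simple proofs of sequential work. EUROCRYPT 2018.
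\bibitem[Din07]{Din07} I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.
\bibitem[DKLP26]{DKLP26} S. Dughmi, Y. H. Kalayci, V. Livanos, A. Prasad. Batched Pandora's box. arXiv:2609.04059.
\bibitem[FLL23]{FLL23} H. Fu, J. Li, D. Liu. Pandora box problem with nonobligatory inspection: hardness and approximation scheme. STOC 2023.
\bibitem[FLT04]{FLT04} U. Feige, L. Lov\'asz, P. Tetali. Approximating min sum set cover. Algorithmica, 2004.
\bibitem[FS86]{FS86} A. Fiat, A. Shamir. How to prove yourself. CRYPTO 1986.
\bibitem[GGN21]{GGN21} R. Ghuge, A. Gupta, V. Nagarajan. The power of adaptivity for stochastic submodular cover. arXiv:2106.16115.
\bibitem[GIKM00]{GIKM00} Y. Gertner, Y. Ishai, E. Kushilevitz, T. Malkin. Protecting data privacy in private information retrieval schemes. JCSS, 2000.
\bibitem[GJL21]{GJL21} K. Gan, S. Jia, A. Li. Greedy approximation algorithms for active sequential hypothesis testing. arXiv:2103.04250.
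\bibitem[GT23]{GT23} E. Gergatsouli, C. Tzamos. Weitzman's rule for Pandora's box with correlations. arXiv:2301.13534.
\bibitem[HLW06]{HLW06} S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. AMS, 2006.
\bibitem[JNNR19]{JNNR19} S. Jia, V. Nagarajan, F. Navidi, R. Ravi. Optimal decision tree with noisy outcomes. NeurIPS 2019.
\bibitem[LLM20]{LLM20} R. Li, P. Liang, S. Mussmann. A tight analysis of greedy yields subexponential time approximation for uniform decision tree. SODA 2020.
\bibitem[Mer87]{Mer87} R. Merkle. A digital signature based on a conventional encryption function. CRYPTO 1987.
\bibitem[Mic00]{Mic00} S. Micali. Computationally sound proofs. SIAM J. Comput., 2000.
\bibitem[MMV13]{MMV13} M. Mahmoody, T. Moran, S. Vadhan. Publicly verifiable proofs of sequential work. ITCS 2013.
\bibitem[MS77]{MS77} F. J. MacWilliams, N. J. A. Sloane. \emph{The Theory of Error-Correcting Codes}, Chapter 9. North-Holland, 1977.
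\bibitem[Pat08]{Pat08} J. Patarin. The ``coefficients H'' technique. SAC 2008.
\bibitem[PPSW21]{PPSW21} C. Papadimitriou, T. Pollner, A. Saberi, D. Wajc. Online stochastic max-weight bipartite matching: beyond prophet inequalities. EC 2021.
\bibitem[Sha92]{Sha92} A. Shamir. IP = PSPACE. J. ACM, 1992.
\bibitem[She92]{She92} A. Shen. IP = PSPACE: simplified proof. J. ACM, 1992.
\bibitem[Wei79]{Wei79} M. Weitzman. Optimal search for the best alternative. Econometrica, 1979.
\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:tree}}\label{app:ip}

\begin{proof}[Proof of Lemma~\ref{lem:ip}]
We work over $\F=\F_{2^\lambda}$ and start from Shen's arithmetization~\cite{She92}.

\paragraph{The polynomials.}
Let $f_R\in\F[x_1,\dots,x_N]$ be the product of the usual polynomials for the clauses of $\Phi$. It has total degree at most $3N$ and can be evaluated efficiently. For a polynomial $f$ and an index $k$, write $f^0$ and $f^1$ for the results of setting $x_k$ to $0$ and to $1$. Define
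\[
\forall_kf=f^0f^1,\qquad\exists_kf=1-(1-f^0)(1-f^1),\qquad L_kf=(1-x_k)f^0+x_kf^1.
\]
For $k=N,\dots,1$, apply $L_1,\dots,L_N$ and then the quantifier of $x_k$. These $R$ operations produce $f_{R-1},\dots,f_0$ in turn.

The operators $L_k$ do not increase the total degree, and each quantifier is applied to a multilinear polynomial. So every $f_i$ has total degree at most $3N$. The polynomial $f_0$ is the constant $1$ if $\Phi$ is true, and $0$ otherwise. For $i\ge1$, the value $f_{i-1}(x)$ is an explicit function of $x$ and of the values of $f_i$ at two points computed from $x$.

\paragraph{The protocol.}
The verifier keeps a list of \emph{claims} of the form ``$f_i(x)=v$''. We call $i$ the \emph{level} of the claim. Initially the only claim is ``$f_0(0,\dots,0)=1$''. Each step adds one claim at each level $1,\dots,R$, and no claim is ever removed.

At the start of a step, the claims at level $i-1$ refer to at most $2J$ points of $f_i$. Let $\gamma_i:\F\to\F^N$ be the interpolating curve, of degree less than $2J$, that passes through these points at fixed distinct parameters. If there are no points, let $\gamma_i=0$.

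The prover sends univariate polynomials $g_1,\dots,g_R$ of degree at most $\Delta$, which are supposed to equal $f_i\circ\gamma_i$. For each $i$, the verifier checks all claims at level $i-1$ against the values that $g_i$ gives for the required points. It then takes the challenge $y\in\F$ and adds the claims ``$f_i(\gamma_i(y))=g_i(y)$'' for $i=1,\dots,R$.

After $J$ steps, the verifier evaluates $f_R$ to check all claims at level $R$. It accepts if every check has succeeded. If $\Phi$ is true, the prover who sends $g_i=f_i\circ\gamma_i$ keeps all claims true and is always accepted.

\paragraph{False formulas.}
Given a prefix $w_j$, let $d$ be the largest level that holds a false claim before step $j$. It exists because the initial claim is false. If $d<R$ and $g_{d+1}\neq f_{d+1}\circ\gamma_{d+1}$, let $\bad(w_j)$ be the set of at most $\Delta$ points where these two polynomials agree. Otherwise let $\bad(w_j)=\emptyset$.

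In an accepted transcript no claim at level $R$ is false, so $d<R$ throughout. In each step a false claim at level $d$ passes its check, so $g_{d+1}\neq f_{d+1}\circ\gamma_{d+1}$. If $y_j\notin\bad(w_j)$, the new claim at level $d+1$ is false, and $d$ increases. Since claims are never removed, $d$ never decreases. Hence at most $R-1$ of the $2R$ steps have $y_j\notin\bad(w_j)$.
\end{proof}

\section{Proofs from Section~\ref{sec:boxes}}\label{app:sep}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Prize boxes are deterministic given the scenario, so their distances are $0$ or $1$.

Fix a non-root box $(z,u)$ and a scenario. Given the digest $y$, the vector of tags is uniform on a coset $\Lambda\psi_z(y)+V$. Here $V$ is spanned by the coordinates that are fresh noise, and $\Lambda$ is a binary matrix. Neither depends on $y$. The terms $G[\omega,z',u_{z'}]$ are constants, which we absorb using the first coordinate of $\psi_z$. Let $\Lambda'$ and $V'$ correspond to a second scenario. The digest is uniform in both, so the total variation distance is the average over $y$ of the conditional distances.

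If $V\neq V'$, the two cosets intersect in at most half of the larger one. The distance is then at least $1/2$ for every $y$.

If $V=V'$, the two cosets are equal when $(\Lambda-\Lambda')\psi_z(y)\in V$, and are disjoint otherwise. If they are equal for all $y$, the distance is $0$. If not, some linear functional vanishes on $V$ but is nonzero on $(\Lambda-\Lambda')\psi_z(y)$ for some $y$. By (F4) it is nonzero for at least a third of all $y$, so the distance is at least $1/3$.

For a root box, given the nonce $\nu$, the vector of tags is uniform on a coset $\Lambda(\nu)+V$. Now $V$ is the $\K$-linear space generated by the fresh noise and by the choices of shares with sum zero, and $\Lambda$ is a vector of polynomials of degree less than $T$. The case $V\neq V'$ is as before. If $V=V'$, then $\Lambda-\Lambda'$ modulo $V$ is either identically zero or vanishes at fewer than $T$ nonces. The distance is then either $0$ or at least $1-T/|\K|>1/3$.
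\end{proof}

\section{Boxes with Unit Costs}\label{app:unit}

\begin{theorem}\label{thm:unit}
Within the time bound of Theorem~\ref{thm:main}, one can construct an integer $S$ and a unit-cost instance with the same $m$ scenarios such that the following hold. If $\Phi$ is true, then $\opt\le4S$. If $\Phi$ is false, every policy costs at least $ST/3$. For any $\Phi$, every policy with at most $N$ rounds costs at least $ST/3$.
\end{theorem}

\begin{proof}
Start from the instance of Theorem~\ref{thm:main}, and multiply all costs and values by $S=Z|\tests|$. The costs $c_i$ become integers between $1$ and $S$. Let $H$ be one more than the largest value, and let $h=\lceil\ln(nH)\rceil$.

Replace box $i$ by $hc_i$ copies of cost $1$. Given the scenario, each copy independently holds a fresh sample of box $i$ with probability $1/c_i$. Otherwise it holds the \emph{blank} value $H$. The new instance is again a mixture of $m$ product distributions.

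Suppose $\Phi$ is true. Follow the policy of Theorem~\ref{thm:main}(a), and imitate each opening of box $i$ by opening copies until one is not blank. This costs at most $c_i$ in expectation. The probability of ever running out of copies is at most $ne^{-h}\le1/H$. If that happens, we stop with a value of at most $H$. The total cost is at most $3S+1\le4S$.

Conversely, let $\pi'$ be a policy for the new instance. We simulate it on the scaled original instance, with reopening. For each copy of box $i$, toss a coin with success probability $1/c_i$. When $\pi'$ opens that copy, open box $i$ if the coin succeeded, and report a blank otherwise. The simulation has the same expected opening cost as $\pi'$, and the same probability of seeing a $0$. The coins can be tossed in advance, so it uses no more rounds than $\pi'$.

Under either hypothesis of Theorem~\ref{thm:main}(b), with probability at least $1/3$ the simulation spends more than $ST$ or sees no $0$. So its expected opening cost, plus $ST$ times its probability of seeing no $0$, is at least $ST/3$. The same is then true of $\pi'$. All nonzero values are at least $ST$, so $\pi'$ costs at least $ST/3$.
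\end{proof}

\end{document}
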